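# Exact, Prior-Dependent Error Exponents for Weighted Bayes Factors in Finite Mixtures

Claude

*Autonomous unpublished manuscript*

Ishwaran, James and Sun (2001) select the number of components $d$ of a finite mixture through the posterior odds $\Delta(j,k)$ of $j$ against $k$ clusters. Their Theorem 1 says that $\Delta(d,k)$ eventually grows exponentially when $k<d$. We derive an exponential rate for the probability that $\Delta(j,k)$ stays below a fixed threshold. It applies to every pair $k<j$, on either side of $d$, under both the finite Dirichlet prior and the Dirichlet process. The rate gives an upper bound for positive kernels that extend continuously to a compact parameter space on which the base measure has full support. When the base measure has a positive continuous density, the rate is exact at all but countably many thresholds for smooth, first-order identified kernels that vanish at the boundary, and at every threshold for regular continuous one-parameter exponential families. The exponent can depend on both the threshold and the prior. In these exponential families it is identically infinite if and only if the Dirichlet shape parameter is at least $1/2$.

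KEY WORDS: Dirichlet process; Gradient function; Large deviations; Number of clusters; Partitions; Relative entropy.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are iid from a distribution $P_0$ with density $f_0=f_{Q_0}$, where

$$f_Q(x)=\int f(x|y)\,dQ(y)$$

and $Q_0$ has an unknown number $d$ of atoms in a parameter space $\mathcal Y$. Densities are taken with respect to a $\sigma$-finite measure $\lambda$ on a Polish space $\mathcal X$, and $P_Q$ is the distribution with density $f_Q$. A consistency theorem tells us that a rule for choosing $d$ eventually stops making some kind of mistake. Our question is how probable the mistake is at sample size $n$, and how that probability responds to the prior.

### 1.1 The Weighted Bayes Factor

Ishwaran, James and Sun (2001), henceforth IJS, give $Q$ a prior with $N$ atoms drawn independently from a non-atomic distribution $H$. The weights are Dirichlet$(a,\ldots,a)$, where $a=\alpha/N$. We also allow $N=\infty$ and $a=0$, which is the Dirichlet process. A partition $\mathbf p$ of $\{1,\ldots,n\}$ into $k$ cells then has prior probability

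$$\pi_N(\mathbf p)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+n)}\prod_{l=0}^{k-1}(\alpha-la)\prod_{C\in\mathbf p}\frac{\Gamma(|C|+a)}{\Gamma(1+a)}.$$

The part of the marginal density due to $k$ cells, and the weighted Bayes factor, are

$$m_{k,N}=\sum_{\mathbf p\text{ with }k\text{ cells}}\pi_N(\mathbf p)\prod_{C\in\mathbf p}\int\prod_{i\in C}f(X_i|y)\,H(dy),\qquad \Delta(j,k)=\frac{m_{j,N}}{m_{k,N}}. \tag{1}$$

IJS estimate $d$ by a maximizer $\widehat d$ of $m_{k,N}$. Under an identification condition and a Kullback-Leibler support condition, their Theorem 1 asserts that $\Delta(d,k)\ge e^{n\epsilon}$ eventually, almost surely, for $k<d$ and some $\epsilon>0$. It states no error probability and does not cover comparisons with models larger than $d$.

### 1.2 Earlier Work and the Present Results

The closest quantitative results are those of Chambaz and Rousseau (2008). For ordinary Bayes factors on compact parameter spaces, under moment conditions, they bound the probability of underestimation by $c_1e^{-c_2n}$. They point out that $c_2$ does not match the limit set by Stein's lemma. Chambaz (2006) obtains exponential bounds for penalized likelihood from large deviations of the log-likelihood process. Gassiat and Naulet (2026) study a minimax version of order estimation for separated normal mixtures.

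A second line of work counts occupied clusters, as (1) does. Miller and Harrison (2013, 2014) prove that the posterior of this count is inconsistent under Dirichlet and Pitman-Yor processes, and Alamichel et al. (2024) extend this to finite Dirichlet priors. For the Dirichlet process, Yang et al. (2019) bound the odds of successive counts from below, and Ascolani (2026) shows that the count grows logarithmically. To our knowledge none of these papers gives an error exponent for (1).

Our main result, Theorem 1, identifies the limit of

$$-n^{-1}\log P_0^n\{\Delta(j,k)\le b\}$$

as a constrained minimum of relative entropy. For normal location mixtures, gamma scale mixtures and the other families called *standard* in Section 3.1, the limit exists for all $k<j$ and all $b>0$. The upper bound on the probability needs only positivity, continuity and full prior support.

One might expect a fixed threshold and a fixed prior to disappear on the exponential scale, but they do not. On the atypical samples that matter, $\Delta(j,k)$ converges to a finite positive number. That number depends on $\alpha$, $N$ and $H$, and changing it requires a change in the empirical distribution of the whole sample.

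### 1.3 Outline of Paper

Section 2 bounds $\Delta(j,k)$ from below by adding components to a $k$-component mixture. Section 3 states the results for fixed thresholds (Theorem 1), for the exponential thresholds of IJS (Theorem 2), and on the role of the prior (Theorem 3). Section 4 treats normal mixtures. The longer proofs are in the Appendix.

## 2. ADDING COMPONENTS TO THE MARGINAL DENSITY

Throughout, $1\le k<j\le N$ are integers and $\nu=j-k$. We write $Pg=\int g\,dP$, $D(P\|P_0)$ for relative entropy, and $\mathbb P_n$ for the empirical distribution. The following compactification, in the manner of Kiefer and Wolfowitz (1956), is assumed in all our results.

**Continuity Condition.** The space $\mathcal Y$ is a Borel subset of a compact metric space $\overline{\mathcal Y}$, and $H$ charges every non-empty open subset of $\overline{\mathcal Y}$. The kernel is positive on $\mathcal X\times\mathcal Y$ and has a finite, non-negative, jointly measurable extension to $\mathcal X\times\overline{\mathcal Y}$. For each $y\in\overline{\mathcal Y}$, the function $f(x|\cdot)$ is continuous at $y$ for almost all $x$.

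The exceptional set may depend on $y$, so unbounded likelihoods are allowed. Fatou's lemma gives $\int f(x|y)\,d\lambda\le1$ on $\overline{\mathcal Y}$. We complete $\lambda$, so that suprema and infima of $f$ over Borel parameter sets are measurable, and we ignore the null set where some $m_{k,N}$ is infinite. Let $\overline{\mathcal Q}_q$ be the distributions on $\overline{\mathcal Y}$ with exactly $q$ atoms, and let $\overline{\mathcal Q}(k)=\bigcup_{q\le k}\overline{\mathcal Q}_q$.

### 2.1 An Integral for $m_{k,N}$

Let $\Theta_k$ be the compact set of $\theta=(W_l,Z_l)_{l\le k}$, where $W$ is a probability vector and $Z_l\in\overline{\mathcal Y}$. Write $f_\theta=\sum_lW_lf(\cdot|Z_l)$ and

$$L_k(\theta)=\sum_{K}\prod_{i=1}^nW_{K_i}f(X_i|Z_{K_i}),\qquad \Lambda_k(d\theta)=\prod_{l=1}^kW_l^{a-1}\,dW\,H^k(dZ),$$

where $K$ runs over the maps from $\{1,\ldots,n\}$ *onto* $\{1,\ldots,k\}$. No cell is empty, so Dirichlet's integral applies even when $a=0$. It gives

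$$m_{k,N}=C_{n,k}\int L_k\,d\Lambda_k,\qquad C_{n,k}=\frac{\Gamma(\alpha)\Gamma(n+ka)\prod_{l=0}^{k-1}(\alpha-la)}{k!\,\Gamma(\alpha+n)\Gamma(1+a)^k}. \tag{2}$$

Hence

$$\Delta(j,k)=(1+o(1))\,\frac{k!}{j!}\prod_{l=k}^{j-1}(\alpha-la)\left(\frac{n^a}{\Gamma(1+a)}\right)^{\nu}\frac{\int L_j\,d\Lambda_j}{\int L_k\,d\Lambda_k}. \tag{3}$$

Form $\theta^+\in\Theta_j$ from $\theta\in\Theta_k$ by appending atoms $z_1,\ldots,z_\nu$ with weights $w_1,\ldots,w_\nu$ and multiplying the old weights by $1-w$, where $w=\sum_lw_l$. Then

$$\Lambda_j(d\theta^+)=(1-w)^{ka-1}\Lambda_k(d\theta)\prod_{l=1}^\nu w_l^{a-1}\,dw_l\,H(dz_l). \tag{4}$$

If $f(x|z_l)\ge\rho_l(x)f_\theta(x)$ for all $x$, with $\rho_l\ge0$, then

$$L_j(\theta^+)\ge L_k(\theta)\min_{|S|=k}\sum_M\ \prod_{i:M_i=0}(1-w)\prod_{i:M_i>0}w_{M_i}\rho_{M_i}(X_i). \tag{5}$$

Here $M$ runs over the maps from $\{1,\ldots,n\}$ to $\{0,\ldots,\nu\}$ that vanish on $S$ and take each of the values $1,\ldots,\nu$.

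To verify (5), replace $f(X_i|z_l)$ by $\rho_l(X_i)f_\theta(X_i)$ in $L_j$ and expand each $f_\theta$. This gives a sum over pairs $(K,M)$ in which $M$ takes all the values $1,\ldots,\nu$ and $K$ is onto when restricted to $\{M=0\}$. For each onto $K$, keep those $M$ that vanish on the first member of every cell of $K$.

### 2.2 The Gradient Function

For a probability measure $P\ll\lambda$, define

$$G_{P,Q}(y)=\int\frac{f(x|y)}{f_Q(x)}\,P(dx),\qquad \mathcal C(Q)=\{P\ll\lambda:\ G_{P,Q}\le1\text{ on }\mathcal Y\}.$$

The inequality defining $\mathcal C(Q)$ is Lindsay's (1983) criterion for $Q$ to be a nonparametric maximum likelihood fit to $P$. If $P\in\mathcal C(Q)$, then $f_Q>0$ almost surely under $P$, and Fatou's lemma extends the inequality to $\overline{\mathcal Y}$. Since $\int G_{P,Q}\,dQ=1$, it follows that

$$G_{P,Q}=1\quad\text{at every atom of }Q. \tag{6}$$

The weighted Bayes factor depends on how far below one the gradient lies elsewhere. Put $\mu(dt)=t^{a-1}dt/\Gamma(1+a)$ and

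$$\varphi(x)=\int_0^\infty e^{-t}(e^{tx}-1)\,\mu(dt)=\sum_{r\ge1}\varphi_rx^r,\qquad \varphi_r=\frac{\Gamma(r+a)}{\Gamma(1+a)\,r!}.$$

Thus $\varphi(x)=\infty$ for $x\ge1$, while for $0\le x<1$,

$$\varphi(x)=\begin{cases}\{(1-x)^{-a}-1\}/a,&a>0,\\ -\log(1-x),&a=0.\end{cases}$$

Finally, define

$$J(P,Q)=\int\varphi\big(G_{P,Q}(y)\big)\,H(dy),\qquad c_q=\prod_{l=k}^{j-1}\frac{\alpha-la}{l+1-q},\quad q\le k. \tag{7}$$

The constants $c_q$ increase with $q$. If $J(P,Q)<\infty$, then $G_{P,Q}<1$ on a dense set, so $P\in\mathcal C(Q)$ by Fatou's lemma.

### 2.3 A Lower Bound for $\Delta(j,k)$

By a *neighborhood* of $P$ we mean a set $\{P':\max_l|P'g_l-Pg_l|<\delta\}$ defined by finitely many bounded measurable functions $g_l$. The idea of splitting off small cells, used in the next lemma, comes from Miller and Harrison (2013, 2014). We need the sharp constant, uniformly over a neighborhood.

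**Lemma 1.** *Let $P\ll\lambda$ and $b>0$.*

*(a) Suppose that $c_qJ(P,Q)^\nu>b$ for all $q\le k$ and $Q\in\overline{\mathcal Q}_q$. Then $P$ has a neighborhood $O$ such that, for all large $n$, $\mathbb P_n\in O$ implies $\Delta(j,k)>b$.*

*(b) Suppose that $P\notin\mathcal C(Q)$ for all $Q\in\overline{\mathcal Q}(k)$. Then there are $\epsilon>0$ and a neighborhood $O$ of $P$ such that, for all large $n$, $\mathbb P_n\in O$ implies $\Delta(j,k)>e^{n\epsilon}$.*

*In each case $O$ can be chosen so that every $P'\ll\lambda$ in $O$ satisfies the same hypothesis as $P$.*

*Proof.* (a) Fix a point of $\Theta_k$, with mixing distribution $Q\in\overline{\mathcal Q}_q$. For an integer $R$, let $V$ be the open ball of radius $1/R$ around this point. Partition $\overline{\mathcal Y}$ into finitely many Borel sets of diameter at most $1/R$, and let $U(z)$ be the one containing $z$. Define

$$\rho_z(x)=\min\left\{R,\ \frac{\inf_{y\in U(z)}f(x|y)}{\sup_{\theta\in V}f_\theta(x)}\right\},\qquad J_V(P')=\int\!\!\int_0^Re^{-t}\sum_{r=1}^R\frac{(t\,P'\rho_z)^r}{r!}\,\mu(dt)\,H(dz).$$

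For each $z\in\mathcal Y$, $\rho_z\to f(\cdot|z)/f_Q$ almost everywhere as $R\to\infty$. By Fatou's lemma, $c_qJ_V(P)^\nu>b$ for large $R$. For large $R$ it is also true that every $\theta\in V$ has $q$ distinct atoms whose weights exceed a fixed positive constant.

Cover $\Theta_k$ by finitely many such balls, each with its own $q$ and $R$. Each $J_V$ is a polynomial in finitely many bounded averages. So there are $b'>b$ and a neighborhood $O$ of $P$ on which $c_qJ_V^\nu>b'$ for every ball. If $Q'$ is the mixing distribution of a point of $V$, then it has at least $q$ atoms and $J(P',Q')\ge J_V(P')$. The hypothesis therefore holds throughout $O$.

Call a weight *small* if it is at most $R_*/n$, where $R_*$ is the largest of the $R$'s. Let $s$ be the number of small weights of a point of $\Theta_j$. By symmetry,

$$\int L_j\,d\Lambda_j\ge\binom j\nu\int_{\{\text{last }\nu\text{ weights small}\}}\binom s\nu^{-1}L_j\,d\Lambda_j. \tag{8}$$

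Write the point as $\theta^+$, with $w_l=t_l/n$. If $\theta\in V$ and $n$ is large, then $s\le j-q$.

Restrict to $t_l\le R$ and apply (5) with $\rho_l=\rho_{z_l}$. The maps $M$ that take each value $l$ exactly $r_l$ times, where $1\le r_l\le R$, contribute

$$\prod_l\frac{e^{-t_l}t_l^{r_l}}{r_l!}\left\{\prod_l(\mathbb P_n\rho_{z_l})^{r_l}+O(1/n)\right\}.$$

The error is uniform in the data, $\theta$, $t$, $z$ and $S$. This is because $\rho_z\le R$, and only a fraction $O(1/n)$ of index tuples have a repetition or meet $S$.

Sum over the $r_l$ and integrate by (4), assigning each $\theta$ to the first ball that contains it. Since

$$\frac{k!}{j!}\binom j\nu\binom{j-q}\nu^{-1}=\frac{(k-q)!}{(j-q)!},$$

(3) and (8) yield $\Delta(j,k)\ge\min_Vc_qJ_V(\mathbb P_n)^\nu-o(1)$, with a non-random error. This proves (a).

(b) Fix a point of $\Theta_k$, with mixing distribution $Q$, and choose $z\in\mathcal Y$ with $G_{P,Q}(z)>1$. Define $\rho$ as above, with a ball $U$ of radius $1/R$ around $z$ in place of $U(z)$. Then $P\rho>1$ for large $R$. A finite subcover gives $R_*\ge1$, $\delta\in(0,1)$ and a neighborhood $O$ on which $P'\rho>1+\delta$, for each of finitely many functions $\rho\le R_*$. The hypothesis holds throughout $O$.

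Suppose that $\mathbb P_n\in O$ and $\theta\in V$. Set $w_*=\delta/(2R_*^2)$, and restrict to $z_l\in U$ and $w_*/(2\nu)\le w_l\le w_*/\nu$. From $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\mathbb P_n\log(1-w+w\rho)\ge w\delta-w^2R_*^2\ge w_*\delta/4.$$

At least $n\delta/R_*$ observations have $\rho(X_i)\ge1$. In (5), give the values $1,\ldots,\nu$ to $\nu$ of these outside $S$, and let $M$ be arbitrary on the other indices outside $S$. The sum is then at least a constant multiple of $\prod_i\{1-w+w\rho(X_i)\}\ge e^{nw_*\delta/4}$. As $H(U)>0$, (3) and (4) prove (b) with $\epsilon=w_*\delta/8$. □

## 3. ERROR EXPONENTS

### 3.1 Fixed Thresholds

Lemma 1 points to the exponent

$$I_{j,k}(b)=\inf\big\{D(P\|P_0):\ q\le k,\ Q\in\overline{\mathcal Q}_q,\ c_q\,J(P,Q)^{j-k}\le b\big\}, \tag{9}$$

with $\inf\emptyset=\infty$. This function is non-increasing. Its left limit $I_{j,k}(b-)$ is obtained by making the last inequality strict. To show that nothing was lost in the lemma, we use some regularity.

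**Smoothness Condition.**

(a) $\mathcal Y$ is an open subset of $\Re^p$ with its usual topology, $H$ has a positive continuous density on $\mathcal Y$, and $f(\cdot|y)=0$ for $y\notin\mathcal Y$.

(b) The kernel is twice continuously differentiable in $y\in\mathcal Y$. Near each point of $\mathcal Y$,
$$f+|\nabla_yf|^2/f+\|\nabla_y^2f\|\le Cf_{Q'}(x)$$
for a constant $C$ and a finitely supported $Q'$ on $\mathcal Y$. Any two kernels with parameters in $\mathcal Y$ have finite relative entropy.

(c) For distinct $y_1,\ldots,y_r\in\mathcal Y$, the functions $f(\cdot|y_l)$ and their first partial derivatives in $y$ are linearly independent.

We call the model *standard* if

$$f(x|y)=f_*(x)\exp\{ys(x)-\psi(y)\},\qquad f_*>0,$$

where $\mathcal Y\subseteq\Re$ is the natural parameter space and is open, $s(X)$ has no atoms, and $H$ has a positive continuous density.

Standard models satisfy both conditions, with $\overline{\mathcal Y}$ the closure in $[-\infty,\infty]$. At a finite endpoint $\psi\to\infty$. At an infinite endpoint $f(x|y)\to0$ whenever $s(x)$ is strictly between the essential bounds of $s$. For (b), bound $(1+s^2)e^{ys}$ locally by a multiple of $e^{y's}+e^{y''s}$ with $y'<y<y''$. For (c), a non-zero sum $\sum_l(A_l+B_ls)e^{y_ls}$ has finitely many real zeros.

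**Proposition 1.** *Assume the continuity and smoothness conditions. Let $q\le k$ and $Q\in\overline{\mathcal Q}_q$, and let $P$ have a positive density, with $J(P,Q)<\infty$. If the data are iid from $P$, then $\Delta(j,k)\to c_qJ(P,Q)^{j-k}$ in probability.*

**Theorem 1.** *Assume the continuity condition. Let $N\le\infty$, let $1\le k<j\le N$ be integers, and let $b>0$.*

*(a) The exponent $I_{j,k}(b)$ is strictly positive, and*
$$\limsup_{n\to\infty}n^{-1}\log P_0^n\{\Delta(j,k)\le b\}\le-I_{j,k}(b).$$

*(b) If the smoothness condition also holds, then*
$$\liminf_{n\to\infty}n^{-1}\log P_0^n\{\Delta(j,k)<b\}\ge-I_{j,k}(b-).$$
*Consequently, for all but countably many $b$,*
$$\lim_{n\to\infty}n^{-1}\log P_0^n\{\Delta(j,k)\le b\}=-I_{j,k}(b). \tag{10}$$

*(c) In a standard model, (10) holds for every $b$. If moreover $N<\infty$, then for every $k<N$,*
$$\lim_{n\to\infty}n^{-1}\log P_0^n\{\widehat d\le k\}=-I_{k+1,k}(1).$$

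For standard models, $I_{d,k}(1)$ is thus the exact exponent of the error addressed by Theorem 1 of IJS. For $2\le d\le N<\infty$, the exact underestimation exponent of their estimator is $I_{d,d-1}(1)$.

The theorem also covers the comparisons they left aside, and there the answer is unfavorable. By (a) and the Borel-Cantelli lemma, $\Delta(j,d)\to\infty$ almost surely for every $j>d$. For finite $N$, therefore, $\widehat d=N$ eventually.

REMARK 1. Poisson mixtures satisfy the continuity condition when $H$ has full support on $(0,\infty)$, so (a) applies. Their kernel does not vanish at $y=0$, and we do not prove (b) for them. Mixtures with a common unknown variance are not treated here.

### 3.2 Exponential Thresholds

When the threshold grows exponentially, only the constraint $P\in\mathcal C(Q)$ remains. Define

$$E_k=\inf\{D(P\|P_0):\ Q\in\overline{\mathcal Q}(k),\ P\in\mathcal C(Q)\}.$$

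The next result is in the spirit of Chambaz (2006), and connects Theorem 1 with the statement of IJS.

**Theorem 2.** *Assume the continuity condition, and let $j$, $k$ and $N$ be as in Theorem 1. For every $c<E_k$ there is an $\epsilon>0$ such that*
$$P_0^n\{\Delta(j,k)\le e^{n\epsilon}\}\le e^{-nc}\quad\text{for all large }n.$$
*No such $\epsilon$ exists when $c>E_k$. Moreover, $E_k>0$ if and only if no $Q\in\overline{\mathcal Q}(k)$ has $f_Q=f_0$ almost everywhere.*

When $E_k>0$, taking $j=d$ recovers the almost sure conclusion of IJS, with no Kullback-Leibler support or moment condition. In standard models $E_k>0$ for all $k<d$.

REMARK 2. Identification has to extend to limits of kernels, as the proof in IJS tacitly assumes. Let $\mathrm{Po}_y$ be the Poisson density and $f_0=(\mathrm{Po}_1+\mathrm{Po}_2)/2$. Take $f(\cdot|y)=\mathrm{Po}_y$ for $0<y\le3$, and $f(\cdot|y)=(3/y)\mathrm{Po}_y+(1-3/y)f_0$ for $y>3$. These kernels are linearly independent, and with $H$ of full support the stated hypotheses of IJS hold. But $m_{1,N}\ge e^{-o(n)}\prod_if_0(X_i)$, while $m_{2,N}\le n^2\prod_if_0(X_i)$ eventually, by Markov's inequality. So $\Delta(2,1)$ does not grow exponentially.

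We also avoid Lemma 1 of IJS. Under Dirichlet weights a given component is empty with probability of order $n^{-a}$, which is not exponentially small.

### 3.3 The Role of the Prior

**Theorem 3.** *Assume the continuity condition.*

*(a) $I_{j,k}(b)\ge E_k$ for all $b$, and $I_{j,k}(b)\to\infty$ as $b\downarrow0$.*

*(b) If the smoothness condition holds and $a\ge p/2$, then $I_{j,k}(b)=\infty$ for all $b$.*

*(c) In a standard model with $a<1/2$, $I_{j,k}(b)\downarrow E_k<\infty$ as $b\to\infty$.*

The critical value $p/2$ is the one at which Rousseau and Mengersen (2011) found that surplus components stop emptying and start merging. In standard models it also marks the point at which $P_0^n\{\Delta(j,k)\le b\}$ becomes superexponentially small for every $b$.

REMARK 3. Let $S_k$ be the infimum of $D(P_Q\|P_0)$ over $Q$ with at most $k$ atoms in $\mathcal Y$. By Stein's lemma, a consistent estimator of $d$ is at most $k$ with probability at least $e^{-n(S_k+o(1))}$ (see Chambaz 2006). For $N=\infty$, (9) depends on $\alpha$ and $b$ only through $b/\alpha^{\nu}$. In a standard model $I_{j,k}(1)$ therefore tends to $E_k$ as $\alpha\to0$ and to infinity as $\alpha\to\infty$, so it eventually exceeds $S_k$. This is possible because the weighted Bayes factor overestimates.

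## 4. EXAMPLES

### 4.1 Location Mixtures of Normals

Let $f(\cdot|y)$ be the $\mathrm N(y,1)$ density, $H=\mathrm N(0,A)$, $a<1/2$ and $P_0=\mathrm N(0,1)$. For $Q=\delta_0$ and $P=\mathrm N(0,1-v)$ we have $G_{P,Q}(y)=e^{-vy^2/2}$, and so

$$J(P,Q)=\sum_{r\ge1}\frac{\varphi_r}{\sqrt{1+rvA}}\le\frac{B_a}{\sqrt{vA}},\qquad B_a=\sum_{r\ge1}\varphi_rr^{-1/2}<\infty.$$

Whenever $v=\alpha^2B_a^2/A<1$, it follows that

$$0<I_{2,1}(1)\le-\tfrac12\{v+\log(1-v)\}.$$

The exponent thus depends on $H$, and tends to zero as $H$ becomes flat.

IJS used $\alpha=1$, $N=15$ and $A=1000$. From $\varphi_r\le r^{a-1}/\Gamma(1+a)$ we get $B_a<3.45$, and hence $I_{2,1}(1)<4\times10^{-5}$. The probability of the correct choice $\widehat d=1$ does decay exponentially, but at a very small rate. This suggests why overestimation need not be visible in samples of a few hundred.

### 4.2 Location-Scale Mixtures of Normals

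Let $y$ consist of a mean and a standard deviation, and let $H$ have full support. The likelihood is unbounded, but the continuity condition holds on $[-\infty,\infty]\times[0,\infty]$, with $f=0$ on the boundary.

If $P\in\mathcal C(Q)$, then every normal smoothing of $(dP/d\lambda)/f_Q$ is at most one. Letting the scale tend to zero gives $dP/d\lambda\le f_Q$, so $P=P_Q$. Then $G_{P,Q}=1$ on $\mathcal Y$ and $J(P,Q)=\infty$.

By Theorem 1(a), $P_0^n\{\Delta(j,k)\le b\}$ is superexponentially small for every $\alpha$, $N$ and $b$. Also, the exponent in Theorem 2 is exactly $E_k=S_k$.

## APPENDIX: PROOFS

We use two standard facts. The first is Sanov's theorem for the topology generated by our neighborhoods (Dembo and Zeitouni 1998, Section 6.2).

**(F1)** For $c<\infty$ the set $\{P:D(P\|P_0)\le c\}$ is compact. If a finite union $O$ of neighborhoods covers it, then $\limsup_n n^{-1}\log P_0^n\{\mathbb P_n\notin O\}\le-c$.

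**(F2)** Every event $A_n$ satisfies $nD(P\|P_0)\ge-P^n(A_n)\log P_0^n(A_n)-\log2$. In particular, if $P^n(A_n)\to1$, then $\liminf_n n^{-1}\log P_0^n(A_n)\ge-D(P\|P_0)$.

**Proof of Proposition 1.** Write $G=G_{P,Q}$, $u=1-G$ and $J=J(P,Q)>0$. Since $\Delta(j,k)=\Delta(j,q)/\Delta(k,q)$, it is enough to treat $k=q$, so that $\nu=j-q$. By (6), the atoms $y_1,\ldots,y_q$ of $Q$ lie in $\mathcal Y$ and are zeros of $u\ge0$. Put $\ell_j=L_j/\prod_if_Q(X_i)$. In view of (3), we must show that

$$n^{\nu a}\,\frac{\int\ell_j\,d\Lambda_j}{\int\ell_q\,d\Lambda_q}\longrightarrow\binom j\nu\{\Gamma(1+a)J\}^\nu\quad\text{in }P\text{-probability}. \tag{11}$$

We change measure as in the theory of misspecified posteriors (Kleijn and van der Vaart 2006). Let $\omega=(dP/d\lambda)/f_Q$. Let $\widetilde P_y$ have density $\omega f(\cdot|y)$ on $\mathcal X$ and mass $u(y)$ at an extra point $\dagger$. Under $\widetilde{\mathbb P}_\theta$, draw $n$ independent labels with probabilities $W_l$, and then draw each observation from $\widetilde P_{Z_l}$ according to its label. For $A\subseteq\mathcal X^n$,

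$$\mathrm E_P\{1_A\,\ell_j(\theta)\}=\widetilde{\mathbb P}_\theta\{\text{the sample lies in }A\text{ and every label is used}\}. \tag{12}$$

A union bound shows that all labels in a set $S$ are used with probability at most $\prod_{l\in S}\min(1,nW_l)$.

Since $\int\omega f_{Q'}\,d\lambda\le1$, smoothness condition (b) allows us to differentiate twice under integrals against $\omega$. It also shows that $y\mapsto\{\omega f(\cdot|y)\}^{1/2}$ is locally Lipschitz in $L^2(\lambda)$. In particular $u$ is twice continuously differentiable with a minimum at $y_l$, so

$$u(y)\le C|y-y_l|^2\quad\text{near }y_l. \tag{13}$$

Denote points of $\Theta_q$ by $\beta$. Near a point with positive weights and atoms in $\mathcal Y$, they have Euclidean coordinates of dimension $\kappa=q(p+1)-1$. Let $\beta_*$ represent $Q$.

*Step 1: The denominator.* By (13) and the Lipschitz property, the law of one observation under $\widetilde{\mathbb P}_\beta$ is within Hellinger distance $C|\beta-\beta_*|$ of $P$, for $\beta$ near $\beta_*$. A label goes unused with exponentially small probability. Hence

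$$\mathrm E_P|\ell_q(\beta)-1|\le C\sqrt n\,|\beta-\beta_*|+Ce^{-cn}.$$

So the $\Lambda_q$-average of $\ell_q$ over $|\beta-\beta_*|\le\tau/\sqrt n$ exceeds $1/2$, except with probability at most $2C\tau+o(1)$. As $\tau>0$ is arbitrary,

$$\Big(\int\ell_q\,d\Lambda_q\Big)^{-1}=O_P(n^{\kappa/2}). \tag{14}$$

*Step 2: Parameters away from $Q$.* Let $F\subset\Theta_j$ be the compact set of points whose mixing distribution is $Q$. If $\theta\notin F$, then $f_\theta$ and $f_Q$ differ on a set of positive measure, by smoothness conditions (a) and (c). Since $\int f_\theta\,d\lambda\le1$, we get $P\{f_\theta<f_Q\}>0$.

By continuity, there are an open set $V\ni\theta$, a number $\eta>0$ and a set $A$ with $P(A)>0$ such that $f_{\theta'}\le(1-\eta)f_Q$ on $A$ for all $\theta'\in V$. Consider the event $\{\mathbb P_n(A)\ge(1-\eta/2)P(A)\}$. Its $P^n$-probability tends to one. Its $\widetilde{\mathbb P}_{\theta'}$-probability is at most $e^{-cn}$, by Hoeffding's inequality.

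For this event, (12) at $\theta'$ is at most $e^{-cn/2}\prod_l(nW'_l)^{1/2}$. The last product is $\Lambda_j$-integrable, even for $a=0$. A finite cover now shows that, for each compact $\Theta'\subseteq\Theta_j\setminus F$ and some $c'>0$,

$$\int_{\Theta'}\ell_j\,d\Lambda_j=O_P(e^{-c'n}). \tag{15}$$

The same argument applies with $q$ in place of $j$.

*Step 3: The surplus weights are of order $1/n$.* Fix a point of $F$. After relabeling, its first $q$ components have atoms $y_1,\ldots,y_q$ and positive weights. Use the coordinates $(\beta,w_l,z_l)$ of (4), with $w_l=t_l/n$.

At the fixed point, the $\kappa$ partial derivatives of $\omega f_\beta$ are linearly independent in $L^1(\lambda)$. Hence there is a bounded $g:\mathcal X\to\Re^\kappa$ for which $T(\beta)=\int g\,\omega f_\beta\,d\lambda$ has a nonsingular derivative there. Choose a ball $B$ around that value of $\beta$ on which $T$ is a bi-Lipschitz diffeomorphism and $\Lambda_q$ has a bounded density. Choose $\bar w<1$ so that the open set $V=\{\beta\in B,\ w<\bar w\}$ contains the fixed point.

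Finitely many such sets cover $F$. We include among them one centered at $\beta=\beta_*$, $w=0$, whose ball $B_*$ is so small that its $q!$ relabelings are disjoint.

Set $g(\dagger)=0$. Let $A_n$ be the event that $|\mathbb P_ng-Pg|\le K/\sqrt n$ for each of the finitely many $g$. Then $P^n(A_n)\ge1-C/K^2$. On $V$, the mean of $g$ under $\widetilde{\mathbb P}_\theta$ is

$$M_\theta=(1-w)T(\beta)+\sum_lw_l\widetilde P_{z_l}g.$$

With $A=A_n$, the event in (12) requires three things: $\mathbb P_ng$ is near $Pg$, the last $\nu$ labels are used, and $\dagger$ is never drawn. Its probability is at most the geometric mean of their three probabilities. Using Hoeffding's inequality for the first,

$$\mathrm E_P\{1_{A_n}\ell_j(\theta)\}\le C_K\exp(-cn|M_\theta-Pg|^2)\prod_{l=1}^\nu\min(1,t_l)^{1/3}e^{-t_lu(z_l)/3}. \tag{16}$$

After the change of variable $\beta\mapsto T(\beta)$, the first exponential integrates over $B$ to at most $Cn^{-\kappa/2}$, uniformly in $t$ and $z$. Furthermore,

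$$\int\!\!\int_0^\infty\min(1,t)^{1/3}e^{-tu(z)/3}\,\mu(dt)\,H(dz)\le C(1+J)<\infty,$$

because the inner integral is at most $Cu^{-a}$ for $a>0$, and at most $C(1-\log u)$ for $a=0$.

By (4) and dominated convergence, the $\Lambda_j$-integral of (16) over $V\cap\{\max_lt_l>R\}$ is therefore at most $C_K\,n^{-\kappa/2-\nu a}\delta_R$. Here $\delta_R$ does not depend on $n$ and tends to zero as $R\to\infty$.

Combine this with (14) and (15), and let $n\to\infty$, then $R\to\infty$, then $K\to\infty$. We conclude that the numerator of (11) may be restricted to points with exactly $\nu$ weights at most $R/n$. The error is negligible in probability as $n\to\infty$ and then $R\to\infty$.

By symmetry, the restricted integral is $\binom j\nu$ times the integral over points where these are the last $\nu$ weights. By (15), we may further restrict $\beta$ to the relabelings of $B_*$, in both numerator and denominator. These contribute equally, so it is enough to keep $B_*$.

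*Step 4: The limit.* Write $\beta=\beta_*+v/\sqrt n$. We claim that for fixed $v$, $t$ and $z\in\mathcal Y^\nu$,

$$\mathrm E_P\Big|\ell_j(\theta)-\ell_q(\beta)\prod_{l=1}^\nu e^{-t_l}\big(e^{t_lG(z_l)}-1\big)\Big|\to0. \tag{17}$$

By (12), dropping the requirement that the first $q$ labels be used changes $\ell_j$ and $\ell_q$ by an exponentially small amount in $L^1(P^n)$. Then $\ell_q$ becomes $\prod_i(f_\beta/f_Q)(X_i)$. By inclusion and exclusion, $\ell_j$ becomes this same product multiplied by

$$\sum_{S\subseteq\{1,\ldots,\nu\}}(-1)^{\nu-|S|}\prod_{i=1}^n\Big(1-w+\frac{\xi_{n,S}(X_i)}n\Big),\qquad \xi_{n,S}=\sum_{l\in S}t_l\frac{f(\cdot|z_l)}{f_\beta}. \tag{18}$$

Let $P'_n$ be the probability measure with density proportional to $\omega f_\beta$. The integral of $\omega f_\beta$ is at most one and tends to one. It therefore suffices to find the limit of (18) in mean under sampling from $P'_n$.

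The integrable function $\xi_{n,S}\,\omega f_\beta$ does not depend on $n$, and $\xi_{n,S}$ has a finite pointwise limit. Thus $\xi_{n,S}$ is uniformly integrable under $P'_n$, with mean tending to $\sum_{l\in S}t_lG(z_l)$. Its sample average converges in probability to this value, and its sample maximum is $o(n)$ in probability.

So the product in (18) converges in probability to

$$\exp\Big\{-\sum_{l=1}^\nu t_l+\sum_{l\in S}t_lG(z_l)\Big\}.$$

It is non-negative, and by independence its expectation has the same limit. Hence it converges in mean. Summing over $S$ proves (17).

For $t\in[0,R]^\nu$ and $\beta\in B_*$ we have $\sqrt n\,|M_\theta-Pg|\ge c|v|-C$, because $T(\beta_*)=Pg$. By (16) and the corresponding bound for $\ell_q$, the expectation in (17), restricted to $A_n$, is at most $Ce^{-c|v|^2}\prod_l\min(1,t_l)^{1/3}$. We may therefore integrate it over $(v,t,z)$ by dominated convergence.

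By (4), (14) and the arbitrariness of $K$, the restricted version of the ratio in (11) converges in probability to

$$\binom j\nu\left\{\int\!\!\int_0^Re^{-t}\big(e^{tG(z)}-1\big)\,t^{a-1}\,dt\,H(dz)\right\}^\nu.$$

Letting $R\to\infty$ gives (11). □

Standard models admit a useful perturbation.

**Lemma 2.** *In a standard model, let $Q\in\overline{\mathcal Q}_q$ and $P\in\mathcal C(Q)$. There is a bounded $h$ with $Ph=0$ such that*
$$\chi(y)=\int h(x)\frac{f(x|y)}{f_Q(x)}\,P(dx)$$
*has a zero of order exactly two at each atom of $Q$ and is positive elsewhere on $\mathcal Y$. If $P=P_Q$, then $\chi$ has positive limits at both ends of $\mathcal Y$.*

*Proof.* We use the rule of signs for Laplace transforms (Karlin 1968). If a non-zero signed measure on $\Re$ has at most $r$ sign changes, then its transform has at most $r$ zeros, counted with multiplicity, in any open interval of absolute convergence.

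The atoms of $Q$ lie in $\mathcal Y$ by (6). Divide $\Re$ into $2q+1$ consecutive intervals, each containing $s(X)$ with positive $P$-probability. Let $h(x)=\gamma_r$ when $s(x)$ is in the $r$th interval, for $r=0,\ldots,2q$. Requiring $\chi=\chi'=0$ at the atoms imposes $2q$ linear equations on $\gamma$, so there is a non-zero solution.

The function $e^{\psi}\chi$ is the transform of a non-zero measure with at most $2q$ sign changes. It thus has no further zeros, and the prescribed zeros have order exactly two. Changing the sign of $h$ if necessary makes $\chi$ positive elsewhere. Also $Ph=\int\chi\,dQ=0$.

Neither $\gamma_0$ nor $\gamma_{2q}$ vanishes, since otherwise there would be fewer than $2q$ sign changes. If $P=P_Q$, then $\chi(y)$ is the mean of $h$ under $f(\cdot|y)$. Choose $x'$ with $s(x')$ in the last interval and $f(x'|y)\to0$ at the right end of $\mathcal Y$. Fix $y_1\in\mathcal Y$. For $y>y_1$ and $s(x)\le s(x')$,

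$$\frac{f(x|y)}{f(x|y_1)}\le\frac{f(x'|y)}{f(x'|y_1)}\to0.$$

The mass of $f(\cdot|y)$ therefore moves into the last interval, and $\chi(y)\to\gamma_{2q}$. This limit is non-zero and non-negative. The left end is treated in the same way. □

**Proof of Theorem 1.** (a) Let $0\le c<I_{j,k}(b)$. Every $P$ with $D(P\|P_0)\le c$ satisfies the hypothesis of Lemma 1(a). A finite subcover and (F1) give the upper bound.

For positivity, suppose that $P_0\in\mathcal C(Q)$. Integrating $G_{P_0,Q}$ against $Q_0$ gives $\int f_0^2/f_Q\,d\lambda\le1$. Since $\int f_Q\,d\lambda\le1$, it follows that $\int(f_0-f_Q)^2/f_Q\,d\lambda\le0$. The converse implication is immediate, so

$$P_0\in\mathcal C(Q)\iff f_Q=f_0\text{ almost everywhere}. \tag{19}$$

In that case $G_{P_0,Q}=1$ on $\mathcal Y$. Hence $J(P_0,Q)=\infty$ for every $Q$. By the last assertion of Lemma 1, some neighborhood of $P_0$ contains no $P$ that is feasible in (9). Pinsker's inequality bounds $D(P\|P_0)$ away from zero outside this neighborhood.

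(b) Let $Q\in\overline{\mathcal Q}_q$ with $q\le k$, and suppose that $c_qJ(P,Q)^\nu<b$ and $D(P\|P_0)<\infty$. By (6) the atoms of $Q$ lie in $\mathcal Y$, so $D(P_Q\|P_0)<\infty$.

The distribution $P_\eta=(1-\eta)P+\eta P_Q$ has a positive density, and $1-G_{P_\eta,Q}=(1-\eta)(1-G_{P,Q})$. The explicit form of $\varphi$ shows that $J(P_\eta,Q)\to J(P,Q)$ as $\eta\downarrow0$. For small $\eta$, Proposition 1 then gives $P_\eta^n\{\Delta(j,k)<b\}\to1$. By (F2) and convexity,

$$\liminf_n n^{-1}\log P_0^n\{\Delta(j,k)<b\}\ge-(1-\eta)D(P\|P_0)-\eta D(P_Q\|P_0).$$

Let $\eta\downarrow0$ and optimize over $(P,Q)$. A monotone function has at most countably many jumps, which gives (10).

(c) Let $(P,Q)$ be feasible in (9), with finite relative entropy. Take $h$ from Lemma 2 and put $dP_\tau=(1-\tau h)\,dP$ for small $\tau>0$. Then $G_{P_\tau,Q}=G_{P,Q}-\tau\chi$, so $J(P_\tau,Q)<J(P,Q)$. As $h$ is bounded, $D(P_\tau\|P_0)\to D(P\|P_0)$ when $\tau\downarrow0$. Therefore $I_{j,k}(b-)=I_{j,k}(b)$ for every $b$.

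Now let $N<\infty$. The constraint in $I_{l+1,l}(1)$ is

$$J(P,Q)\le\frac{l+1-q}{\alpha-la},\qquad q\le l,$$

which becomes weaker as $l$ increases. If $\widehat d\le k$, then $\Delta(l+1,l)\le1$ for some $l\le k$. Part (a) therefore gives the upper bound, with exponent $I_{k+1,k}(1)$.

Conversely, if the constraint holds strictly at $l=k$, it holds strictly for all $k\le l<N$. Under $P_\eta$ with small $\eta$, Proposition 1 then makes all these ratios $\Delta(l+1,l)$ less than one, with probability tending to one. This forces $\widehat d\le k$. The lower bound follows as in (b), using left continuity. □

**Proof of Theorem 2.** Choose $c'$ between $c$ and $E_k$. Lemma 1(b) applies to every $P$ with $D(P\|P_0)\le c'$. A finite subcover and (F1) prove the first assertion. The criterion for $E_k>0$ follows from (19), the last assertion of Lemma 1 and Pinsker's inequality.

For sharpness, take $Q\in\overline{\mathcal Q}(k)$ and $P\in\mathcal C(Q)$ with $D(P\|P_0)<\infty$. Represent $Q$ by $\theta=(W_l,y_l)\in\Theta_k$ with positive weights, repeating atoms if needed. By (6), each set $A_l=\{f(\cdot|y_l)\ge f_Q\}$ has positive $P$-probability.

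Fix $\eta>0$. As a ball $V$ around $\theta$ shrinks, the $P$-probability of

$$A=\{x:\ W'_lf(x|Z'_l)\ge e^{-\eta}W_lf(x|y_l)\text{ for all }l\text{ and all }\theta'\in V\}$$

tends to one. We can thus choose $V$ so that $P(A)\ge e^{-\eta}$, and so that $P_A=P(\cdot|A)$ charges every $A_l$ and has $D(P_A\|P_0)\le D(P\|P_0)+\eta$.

With $P_A^n$-probability tending to one, there are distinct observations in $A_1,\ldots,A_k$. Then, for $\theta'\in V$,

$$L_k(\theta')\ge e^{-n\eta}L_k(\theta)\ge e^{-n\eta}\prod_lW_l\prod_if_Q(X_i).$$

Since $\Lambda_k(V)>0$ and $\log C_{n,k}=O(\log n)$, (2) gives $m_{k,N}\ge e^{-2n\eta}\prod_if_Q(X_i)$ for large $n$.

On the other hand, $G_{P_A,Q}\le e^\eta$. By (1), $m_{j,N}/\prod_if_Q(X_i)$ has mean at most $e^{n\eta}$ under $P_A^n$. Markov's inequality now gives $P_A^n\{\Delta(j,k)\le e^{4n\eta}\}\to1$. Apply (F2), let $\eta\downarrow0$ and optimize over $(P,Q)$. For every $\epsilon>0$ we obtain

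$$\liminf_n n^{-1}\log P_0^n\{\Delta(j,k)\le e^{n\epsilon}\}\ge-E_k.\qquad\square$$

**Proof of Theorem 3.** (a) The inequality holds because $J(P,Q)<\infty$ implies $P\in\mathcal C(Q)$.

Fix $c<\infty$, and let $A=\{f_Q\le Rf_0\}\cap\{f_H\ge f_0/R\}$, where $f_H=\int f(\cdot|y)\,H(dy)>0$. By Markov's inequality, $P_0(A^c)\to0$ as $R\to\infty$, uniformly in $Q$. By (F2) with $n=1$, there is an $R$ such that $P(A)\ge1/2$ for all $Q$ and all $P$ with $D(P\|P_0)\le c$. Since $\varphi(x)\ge x$, such pairs have

$$J(P,Q)\ge P(f_H/f_Q)\ge\frac1{2R^2}.$$

They are infeasible in (9) when $b$ is small, and then $I_{j,k}(b)\ge c$.

(b) The derivation of (13) applies to every $P\in\mathcal C(Q)$. The function $|y-y_l|^{-2a}$ is not integrable near $y_l$ when $a\ge p/2$. Hence $J(P,Q)=\infty$ for every pair.

(c) Taking $Q$ to be a point mass in $\mathcal Y$ and $P=P_Q$ shows that $E_k<\infty$.

Now let $Q\in\overline{\mathcal Q}(k)$, and let $P\in\mathcal C(Q)$ have finite relative entropy. Apply Lemma 2 to $P_Q$, and put $dP'=(1-\tau h)\,dP_Q$ for a small fixed $\tau>0$. Then $D(P'\|P_0)<\infty$, and $P_\eta=(1-\eta)P+\eta P'$ satisfies $1-G_{P_\eta,Q}\ge\eta\tau\chi$.

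The function $\chi$ has finitely many zeros, all of order two, and is bounded away from zero outside any open set containing them. Since $a<1/2$, it follows that $J(P_\eta,Q)<\infty$. For all large $b$, therefore,

$$I_{j,k}(b)\le(1-\eta)D(P\|P_0)+\eta D(P'\|P_0).$$

Let $b\to\infty$, then $\eta\downarrow0$, and optimize over $(P,Q)$. Together with (a), this gives the limit $E_k$. □
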